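\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\Co}{\operatorname{Co}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\num}{\operatorname{num}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short proof of decentralized spectral covering\\
  for networks of one-port elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An, Cantoni and Farokhi study star networks of two-dimensional (2D)
  one-ports, coupled over a graph whose edge admittances are positive
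  multiples of one transfer matrix. Their main theorem covers the
  spectrum of the return ratio by the convex hull of locally defined
  points. It is proved here from one application of the
  Cauchy--Schwarz inequality and the fact that an edge has two
  ends. The proof works for one-ports of any dimension. It also allows
  the scale factor at each node to be twice the weighted degree, which
  never exceeds the original factor. When the return ratio is stable,
  their decentralized stability conditions follow directly.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns stability tests for dynamic networks that can be
carried out one element at a time. The elements are linear
time-invariant one-ports with vector-valued flow and effort. For
instance, a device in a balanced AC grid has a $2\times2$ impedance in
$dq$ co-ordinates.

The setting is that of An, Cantoni and Farokhi~\cite{ACF26}. A star
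network with block-diagonal impedance is in feedback with a coupling
network, whose edges have the same dynamics up to positive
weights. In~\cite[Thm.~1]{ACF26}, the numerical range of an edge-based
form of the return ratio is shown to lie in the convex hull of the
origin and four points per node. These points are scaled coefficients
of the nodal dynamics with respect to a positive operator-valued
measure (POVM). A decentralized Nyquist test
follows~\cite[Thm.~2]{ACF26}.

The proof of the cover in~\cite[App.~C]{ACF26} is a reduction to the
scalar theory. Each $2\times2$ block is dilated to a $4\times4$
diagonal matrix, and the S-hull lemma of Lestas and
Vinnicombe~\cite[Lem.~1]{LV06} is applied to every scalar channel. The
channels are then recombined by the triangle inequality, the resulting
weights are controlled by Schur's singular value bound, and the
S-hulls are evaluated.

The contribution here is a proof that replaces this chain with a
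single estimate. The blocks are left intact. The quadratic form of
interest is then a weighted sum of one point per node, and by
Cauchy--Schwarz the weights add up to at most one. The argument
establishes~\cite[Thm.~1]{ACF26} in full. It does so for blocks of any
size, and with scale factors that are never larger. POVMs are needed
only to put the conclusion into its original form.

The ideas behind the proof have a history. Covering the spectrum of a
structured return ratio by a convex hull, through a quadratic form,
goes back at least to Vinnicombe's work on congestion
control~\cite{Vin00}. The closest antecedent is due to Bj\"ork and
Johansson~\cite[Sec.~V]{BJ20}. For scalar agents, they normalize the
Laplacian by twice its diagonal and cover the eigenloci using the
field of values. Such a scaling also underlies the half-plane test of
Pates and Mallada~\cite{PM19}. The estimate used below is an adjoint
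form of the classical bound of $2$ on the eigenvalues of a normalized
Laplacian~\cite[Ch.~1]{Chung97}. For multivariable elements,
decentralized conditions based on generalized fields of values,
quadratic constraints, and Davis--Wielandt shells appear
in~\cite{PV12,HL26,Huang26}. Among these,~\cite{PV12,HL26} permit
heterogeneous edge dynamics, which are not treated here. No priority
over such frameworks is claimed for the resulting stability test. None
of the results just mentioned is assumed in the proofs.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and
the model. The cover and the stability conditions are proved in
Section~\ref{sec:main}. Section~\ref{sec:povm} recovers the optimal
POVMs of~\cite[Thm.~3]{ACF26} by comparing coefficients. An example in
Section~\ref{sec:example} shows that the constant $2$ in the scale
factors cannot be lowered, and Section~\ref{sec:conclusion} concludes.

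\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
The notation largely follows~\cite{ACF26}. Thus $[n]:=\{1,\dots,n\}$,
$j:=\sqrt{-1}$, and $X^*$, $\oplus$, $\otimes$ stand for conjugate
transpose, direct sum, and Kronecker product. The norm $\|\cdot\|$ is
Euclidean. A square matrix $X$ has spectrum $\spec(X)$ and numerical
range $\num(X):=\{x^*Xx:\|x\|=1\}$. A rational function belongs to
$\RH$ if it is proper and has no pole in the closed right half-plane.

\subsection{Graphs}
Fix a connected graph with $p\ge2$ nodes and $q$ edges. Each column of
its incidence matrix $B\in\{-1,0,1\}^{p\times q}$ has exactly two
non-zero entries, $1$ and $-1$. The edges have weights
$\gamma_\ell>0$, and $\Gamma:=\bigoplus_{\ell\in[q]}\gamma_\ell$. Node
$k$ has incident edges $\cE_k:=\{\ell:B_{k,\ell}\ne0\}$ and weighted
degree $d_k:=\sum_{\ell\in\cE_k}\gamma_\ell>0$. With
$\chi_k:=\min\{1/|\cE_k|,1/2\}$, the scale factor used in~\cite{ACF26}
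is
\begin{equation}
  \bar c_k:=\frac{\max_{\ell\in\cE_k}\gamma_\ell}{\chi_k^2}
  \ \ge\ 2|\cE_k|\max_{\ell\in\cE_k}\gamma_\ell\ \ge\ 2d_k.
  \label{eq:cbar}
\end{equation}

\subsection{Convex hulls}
The convex hull of a subset of $\C$ is written $\Co(\cdot)$. If a
convex set contains $0$ and finitely many points $\zeta_k$, then it
contains $\sum_kw_k\zeta_k$ whenever $w_k\ge0$ and $\sum_kw_k\le1$,
since the remaining weight can be placed at $0$.

\subsection{POVM-based representations}
Let $u_m\in\C^n$ be unit vectors and let $\mu_m>0$, for $m\in[r]$. A
tuple $(\varphi_m)_{m\in[r]}$ of complex numbers is a POVM-based
representation of $A\in\C^{n\times n}$ if
\begin{equation}
  \sum_{m\in[r]}\mu_mu_mu_m^*=I_n,\qquad
  \sum_{m\in[r]}\varphi_m\,\mu_mu_mu_m^*=A.
  \label{eq:povm}
\end{equation}
The first identity says that the matrices $\mu_mu_mu_m^*$ form a
POVM. In~\cite{ACF26}, $n=2$ and $r=4$. The main results use only the
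following observation, which is~\cite[Lem.~1]{ACF26}.
\begin{lemma}
  \label{lem:povm}
  If~\eqref{eq:povm} holds, then
  $\num(A)\subset\Co(\{\varphi_m:m\in[r]\})$.
\end{lemma}
\begin{proof}
  For unit $v$, \eqref{eq:povm} gives $\sum_m\mu_m|u_m^*v|^2=1$ and
  $\sum_m\mu_m|u_m^*v|^2\varphi_m=v^*Av$.
\end{proof}

\section{Problem formulation}
\label{sec:problem}

\subsection{Interconnected network stability}
Each node $k\in[p]$ carries an $n$-dimensional effort $e_k$ and flow
$f_k$, where $n\ge1$. These are stacked into vectors $e$ and $f$. The
star network imposes $e=-Zf$, where $Z:=\bigoplus_{k\in[p]}Z_k$ and
each $Z_k$ is an $n\times n$ rational matrix. The coupling network
imposes $f=Ye$.
\begin{assumption}
  \label{ass:struct}
  Throughout, $Y=(B\Gamma B^*)\otimes F$ for some
  $F\in\RH^{n\times n}$, so that edge $\ell$ has admittance
  $\gamma_\ell F$. Also, the return ratio $L:=ZY$ belongs to
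  $\RH^{np\times np}$.
\end{assumption}
\begin{definition}
  \label{def:stab}
  The interconnection is called stable when
  $(I_{np}+L)^{-1}\in\RH^{np\times np}$.
\end{definition}

For $n=2$, these are the model and the stability notion
of~\cite{ACF26}. Unstable pole-zero cancellations in $ZY$ are also
excluded there, but that restriction plays no part in the proofs
below.

\subsection{A centralized stability condition}
Two standard facts link stability to a numerical range. They
correspond to~\cite[Lems.~2 and~3]{ACF26}, and are proved in
Appendices~\ref{app:nyquist} and~\ref{app:edge} for completeness.
\begin{lemma}
  \label{lem:nyquist}
  If, for every $\omega\in\R\cup\{\infty\}$, the matrix $L(j\omega)$
  has no eigenvalue in the real ray ${]}{-\infty},-1]$, then the
  interconnection is stable.
\end{lemma}

Let $\Phi_k:=Z_kF$, $\Phi:=\bigoplus_{k\in[p]}\Phi_k$, and
\begin{equation}
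  M:=K^*\Phi K,\qquad K:=(B\Gamma^{1/2})\otimes I_n.
  \label{eq:M}
\end{equation}
\begin{lemma}
  \label{lem:edge}
  Each $\Phi_k$ belongs to $\RH^{n\times n}$, and
  $\spec(L(j\omega))\subset\spec(M(j\omega))\cup\{0\}$ for all
  $\omega\in\R\cup\{\infty\}$.
\end{lemma}

\section{Main results}
\label{sec:main}

\subsection{Decentralized spectral covering}
The cover concerns one frequency at a time, so it is stated for
constant matrices.
\begin{theorem}
  \label{thm:cover}
  For $k\in[p]$, let $\Phi_k\in\C^{n\times n}$ and $c_k\ge2d_k$.
  Define $M$ by~\eqref{eq:M}, and let
  \[
    \cC:=\Co\Big(\{0\}\cup\bigcup_{k\in[p]}c_k\num(\Phi_k)\Big).
  \]
  Then $\spec(M)\subset\num(M)\subset\cC$. Moreover, for any
  POVM-based representations $(\varphi_{k,m})_{m\in[r]}$ of the
  $\Phi_k$, with POVMs that may depend on $k$,
  \begin{equation}
    \cC\subset\Co\Big(\bigcup_{k\in[p]}\bigcup_{m\in[r]}
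    \{0,\,c_k\varphi_{k,m}\}\Big).
    \label{eq:povmcover}
  \end{equation}
\end{theorem}
\begin{proof}
  Take a unit vector $x=(x_1,\dots,x_q)$ with $x_\ell\in\C^n$. The
  $k$-th block of $Kx$ is
  \[
    y_k:=\sum_{\ell\in\cE_k}B_{k,\ell}\sqrt{\gamma_\ell}\,x_\ell.
  \]
  Write $y_k=\|y_k\|v_k$ with $v_k$ a unit vector. Then
  \begin{equation}
    x^*Mx=\sum_{k\in[p]}y_k^*\Phi_ky_k
    =\sum_{k\in[p]}\frac{\|y_k\|^2}{c_k}\,
    \big(c_k\,v_k^*\Phi_kv_k\big).
    \label{eq:form}
  \end{equation}
  By Cauchy--Schwarz,
  $\|y_k\|^2\le d_k\sum_{\ell\in\cE_k}\|x_\ell\|^2$. Since every edge
  has two ends,
  \begin{equation}
    \sum_{k\in[p]}\frac{\|y_k\|^2}{c_k}
    \le\frac12\sum_{k\in[p]}\sum_{\ell\in\cE_k}\|x_\ell\|^2=1.
    \label{eq:weights}
  \end{equation}
  So~\eqref{eq:form} combines points of $\cC$ with non-negative
  weights of total at most one. As $0\in\cC$, it follows that
  $x^*Mx\in\cC$. Taking $x$ to be an eigenvector shows
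  $\spec(M)\subset\num(M)$, and Lemma~\ref{lem:povm}
  gives~\eqref{eq:povmcover}.
\end{proof}

\begin{remark}
  \label{rem:original}
  By~\eqref{eq:cbar}, the choice $c_k=\bar c_k$ is allowed. With this
  choice, $n=2$, and $r=4$, Theorem~\ref{thm:cover} applied to the
  matrices $\Phi_k(j\omega)$ yields
  \begin{align*}
    &\spec(M(j\omega))\subset\num(M(j\omega))\\
    &\quad\subset\Co\Big(\bigcup_{k\in[p]}\bigcup_{m\in[4]}
    \Big\{0,\frac{\max_{\ell\in\cE_k}\gamma_\ell}{\chi_k^2}
    \varphi_{k,m}(j\omega)\Big\}\Big)
  \end{align*}
  for every $\omega\in\R\cup\{\infty\}$. This is
  exactly~\cite[Thm.~1]{ACF26}. The factor $2d_k$ is strictly smaller
  than $\bar c_k$, unless node $k$ has precisely two incident edges
  and their weights are equal.
\end{remark}

\subsection{Decentralized stability conditions}
For $\theta\in{]}\frac{-\pi}{2},\frac{\pi}{2}{[}$, define the open
half-plane
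\[
  \cP_\theta:=\{\zeta\in\C:\Re(\exp(j\theta)\zeta)>-\cos\theta\}.
\]
Because $\cos\theta>0$, it contains $0$ and is disjoint from
${]}{-\infty},-1]$.
\begin{theorem}
  \label{thm:stab}
  Let Assumption~\ref{ass:struct} hold, and let $c_k\ge2d_k$ for
  $k\in[p]$. The interconnection is stable if, for each
  $\omega\in\R\cup\{\infty\}$, there is a
  $\theta\in{]}\frac{-\pi}{2},\frac{\pi}{2}{[}$ such that
  \begin{equation}
    (\forall k\in[p])\quad
    c_k\num(\Phi_k(j\omega))\subset\cP_\theta.
    \label{eq:local}
  \end{equation}
  Condition~\eqref{eq:local} holds, in particular, if the
  $\Phi_k(j\omega)$ have POVM-based representations with
  \begin{equation}
    (\forall(k,m)\in[p]\times[r])\quad
    c_k\varphi_{k,m}(j\omega)\in\cP_\theta.
    \label{eq:localpovm}
  \end{equation}
\end{theorem}
\begin{proof}
  Fix $\omega$ and a corresponding $\theta$. The half-plane
  $\cP_\theta$ is convex and contains $0$, so by~\eqref{eq:local} it
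  contains the set $\cC$ of Theorem~\ref{thm:cover}. By that theorem
  and Lemma~\ref{lem:edge}, it contains $\spec(L(j\omega))$. Hence
  Lemma~\ref{lem:nyquist} applies. Finally,~\eqref{eq:localpovm}
  implies~\eqref{eq:local} by Lemma~\ref{lem:povm}.
\end{proof}

For $c_k=\bar c_k$, $n=2$, and $r=4$, the sufficiency
of~\eqref{eq:localpovm} is~\cite[Thm.~2]{ACF26}.

\section{Choosing the POVMs}
\label{sec:povm}
Fix $k$, $\omega$, and $\theta$, and put $A:=\Phi_k(j\omega)$. Let
$\lambda_-$ and $\lambda_+$ be the least and greatest eigenvalues of
\[
  H:=\tfrac12\big(\exp(j\theta)A+\exp(-j\theta)A^*\big).
\]
Since $\Re(\exp(j\theta)v^*Av)=v^*Hv$,
\begin{equation}
  \min\{\Re(\exp(j\theta)\zeta):\zeta\in\num(A)\}=\lambda_-.
  \label{eq:support}
\end{equation}
Thus, at node $k$, condition~\eqref{eq:local} reads
$c_k\lambda_->-\cos\theta$, and it can be checked without choosing a
POVM. For $2\times2$ blocks, the next result gives POVMs for
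which~\eqref{eq:localpovm} is the same test.
\begin{theorem}
  \label{thm:aligned}
  Let~\eqref{eq:povm} hold with $n=2$ and $r=4$. Suppose that the
  matrices $u_mu_m^*$ are linearly independent, and that
  $Hu_1=\lambda_+u_1$. Then, for $m\in\{2,3,4\}$,
  \[
    \Re(\exp(j\theta)\varphi_m)=\lambda_-
    \le\Re(\exp(j\theta)\varphi_1).
  \]
\end{theorem}

The proof is in Appendix~\ref{app:aligned}. It is also checked there
that the turned tetrahedral representations of~\cite{ACF26} satisfy
the hypotheses. In view of~\eqref{eq:support}, this
recovers~\cite[Thm.~3]{ACF26}.

\section{Example: two elements and one line}
\label{sec:example}
Join two nodes by one edge of weight $\gamma$, so that $2d_k=2\gamma$
and $\bar c_k=4\gamma$. Let $F=I_n$ and
$Z_1(s)=Z_2(s)=-\frac{a}{s+1}I_n$, with $a>0$. Then
$M(s)=-\frac{2\gamma a}{s+1}I_n$, and
\[
  \det(I_{2n}+L(s))=\Big(\frac{s+1-2\gamma a}{s+1}\Big)^n.
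\]
The interconnection is therefore stable if and only if $2\gamma a<1$.

Take $c_1=c_2=c>0$. At $\omega=0$, condition~\eqref{eq:local} is
equivalent to $ca<1$, whatever the angle. Conversely, if $ca<1$,
then~\eqref{eq:local} holds at every frequency with $\theta=0$. So the
test with $c=2d_k$ is exact in this example, whereas the test with
$c=\bar c_k$ requires $4\gamma a<1$. If $c<2\gamma$ and
$a=1/(2\gamma)$, then~\eqref{eq:local} holds although the
interconnection is not stable. In that case, the eigenvalue $-1$ of
$M(0)$ also lies outside $\cC=[-ca,0]$. Hence the $2$ in the
hypothesis $c_k\ge2d_k$ cannot be replaced by a smaller universal
constant in Theorem~\ref{thm:cover} or Theorem~\ref{thm:stab}.

\section{Conclusion}
\label{sec:conclusion}
The spectral cover of~\cite{ACF26} follows from the
identity~\eqref{eq:form} and the estimate~\eqref{eq:weights}. Neither
depends on the size of the blocks, so no reduction to scalar elements
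is required. The application to stability still relies on a common
dynamic factor in the edges, through Lemma~\ref{lem:edge}, and on a
stable return ratio, through Lemma~\ref{lem:nyquist}.

\appendices

\section{Proof of Lemma~\ref{lem:nyquist}}
\label{app:nyquist}
This is the usual homotopy argument; cf.~\cite[App.~A]{ACF26}. The map
$z\mapsto(1+z)/(1-z)$ takes the closed unit disc onto the closed right
half-plane together with $\infty$. It takes the unit circle onto
$j\R\cup\{\infty\}$. Since $L\in\RH^{np\times np}$,
\[
  h_\tau(z):=\det\big(I_{np}+\tau L(\tfrac{1+z}{1-z})\big)
\]
is a polynomial in $\tau$ whose coefficients are analytic in a
neighbourhood of the closed disc. Clearly $h_0\equiv1$. For
$0<\tau\le1$, a zero of $h_\tau$ on the circle would make $-1/\tau$ an
eigenvalue of some $L(j\omega)$, which is excluded. By the argument
principle, the number of zeros of $h_\tau$ in the disc is
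\[
  \frac{1}{2\pi j}\oint_{|z|=1}\frac{h_\tau'(z)}{h_\tau(z)}\,dz.
\]
This integer depends continuously on $\tau\in[0,1]$ and vanishes at
$\tau=0$, so it vanishes at $\tau=1$. Thus $\det(I_{np}+L)$ has no
zero in the closed right half-plane or at $\infty$. Cramer's rule now
gives $(I_{np}+L)^{-1}\in\RH^{np\times np}$.

\section{Proof of Lemma~\ref{lem:edge}}
\label{app:edge}
Since $KK^*=(B\Gamma B^*)\otimes I_n$, Assumption~\ref{ass:struct}
gives $Y=(I_p\otimes F)KK^*$, and so $L=\Phi KK^*$. The $k$-th
diagonal block of $L$ is $d_k\Phi_k$, whence
$\Phi_k\in\RH^{n\times n}$. At a fixed frequency, suppose that
$\Phi KK^*v=\lambda v$ with $v\ne0$ and $\lambda\ne0$. Then
$K^*v\ne0$, and multiplying by $K^*$ gives $M(K^*v)=\lambda K^*v$.

\section{Proof of Theorem~\ref{thm:aligned}}
\label{app:aligned}
The spectral theorem in dimension two and~\eqref{eq:povm} give two
expressions for $H-\lambda_-I_2$:
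\[
  (\lambda_+-\lambda_-)u_1u_1^*
  =\sum_{m\in[4]}\big(\Re(\exp(j\theta)\varphi_m)-\lambda_-\big)
  \mu_mu_mu_m^*.
\]
Comparing the coefficients of the independent matrices $u_mu_m^*$
proves the theorem.

It remains to check the hypotheses for the construction
in~\cite[Sec.~V]{ACF26}. There $\mu_m=\frac12$, and the unit vectors
satisfy $|u_m^*u_{m'}|^2=\frac13$ for $m\ne m'$. Written without Bloch
co-ordinates, the coefficients defined there are
$\varphi_m=3u_m^*Au_m-\tr A$. Any matrix
$X=\frac12\sum_m\alpha_mu_mu_m^*$ satisfies
\[
  3u_m^*Xu_m-\tr X
  =\tfrac32\alpha_m+\tfrac12\!\sum_{m'\ne m}\!\alpha_{m'}
  -\tfrac12\sum_{m'}\alpha_{m'}=\alpha_m.
\]
So the four matrices $u_mu_m^*$ are independent, and hence form a
basis of $\C^{2\times2}$. Taking $X=I_2$ and $X=A$ then
gives~\eqref{eq:povm}.

If $\lambda_+=\lambda_-$, then $Hu_1=\lambda_+u_1$ holds
trivially. Otherwise,
$H=\frac12(\lambda_++\lambda_-)I_2+\frac12(\lambda_+-\lambda_-)S$,
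where
\[
  S=\begin{bmatrix}\beta_3&\beta_1-j\beta_2\\
    \beta_1+j\beta_2&-\beta_3\end{bmatrix},\qquad S^2=I_2,
\]
and $(\beta_1,\beta_2,\beta_3)$ is the real unit vector that defines
the turn in~\cite{ACF26}. The vector $u_1$ chosen there is $(0,1)$ if
$\beta_3=-1$, and is otherwise the normalized first column of
$I_2+S$. In both cases $Su_1=u_1$, so $Hu_1=\lambda_+u_1$.

\end{document}
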